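# Sharp Stability Limits of Unnormalized Signal Mixing Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Signal Mixing Aggregation (SSMA) encodes $n$ neighbor features by an affine map and convolves the results. It separates all multisets, but its implementation relies on an explicit normalization. We determine how stable such an aggregator can be without normalization, allowing every affine encoder, signal size and linear compressor.

Let the features lie in the unit ball of a norm on $\mathbb R^d$, and scale the aggregator to be 1-Lipschitz for the 1-Wasserstein distance. We prove that it is then within $3\min\{\sqrt{d/n},\,n^{-1/3}\}$ of a function of the mean feature. For the $\ell_1$ norm, this is sharp up to an absolute constant for all $n\ge2$ and all $d$.

For the same norm, we find the best output gap that can be guaranteed between multisets at distance at least $\varepsilon$. For fixed $d$ and fixed small $\varepsilon$ outside a discrete sequence, it is $\Theta(n^{-k/2})$ for an integer $k=\Theta(d/\varepsilon)$ that we characterize. Approximating the maximum of $n$ scalars to within $1/8$ requires the Lipschitz constants of the aggregator and its readout to multiply to $n^{\Theta(\log n)}$, whereas $O(n)$ suffices for a sum. With geometric-mean normalization and a suitable encoder, the output gap becomes independent of $n$.

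## 1 Introduction

Message-passing graph neural networks summarize each neighborhood by a single vector. The usual theoretical requirement on this summary is separation: different multisets should receive different vectors. Sums of suitable features meet this requirement [1, 2, 3].

Keren Taraday, David and Baskin [4] argued that an aggregator should also *mix* the features of different neighbors. Their aggregator, SSMA, convolves affine encodings of the neighbors. It separates multisets with $O(n^2d)$ coordinates and has nonzero mixed derivatives of all orders up to $n$. They leave two limitations for future work: the representation size, and the need to normalize the convolution. We address the second:

> "Can a better affine encoder, a larger signal or a better linear compressor take the place of normalization?"

For large neighborhoods the answer is no. A convolution of affine encodings is symmetric, and it is affine in each neighbor. We show that these two properties limit mixing. Once the output is scaled to be insensitive to small perturbations, it nearly depends on the mean alone, and each further moment is attenuated by another factor of $\sqrt n$.

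**Contributions.** The first four results concern unnormalized convolutions of affinely encoded features from a unit ball.

1. We bound neighbor mixing of every order in the interior of the ball, in terms of the Lipschitz constant (Proposition 3.2).
2. We prove collapse to the mean at rate $\min\{\sqrt{d/n},n^{-1/3}\}$ for every norm, and construct a convolution attaining this rate for $\ell_1$ (Theorem 4.1).
3. We find the exact power of $n$ in the optimal output gap for $\ell_1$ in fixed dimension, outside a discrete set of resolutions. When $d\ge\log_2 n$, the gap can be superpolynomially small at constant distance (Theorems 4.2 and 4.3).
4. We prove a superpolynomial separation in Lipschitz cost between convolutions and sums, in favor of sums, for approximate max pooling (Theorem 5.1).
5. We show that the normalization of [4], with a suitable encoder, makes the output gap independent of $n$ (Proposition 4.4).

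## 2 Preliminaries and related work

Let $n\ge2$, and let $B$ be the unit ball of a norm on $\mathbb R^d$. The stability analysis in [4] uses the $\ell_1$ norm. For $X,Y\in B^n$, put
$$\bar x=\frac1n\sum_i x_i,\qquad W(X,Y)=\min_{\pi\in S_n}\frac1n\sum_i\|x_i-y_{\pi(i)}\|.$$
We identify a multiset with its empirical measure. For probability measures, $W(\mu,\nu)=\sup\int\varphi\,d(\mu-\nu)$ over 1-Lipschitz $\varphi$. Two measures *share $k$ moments* if they give the same integral to every polynomial of degree at most $k$.

A **convolutional aggregator** is a map
$$f(X)=\Lambda\big(\Phi(x_1)\circledast\cdots\circledast\Phi(x_n)\big).$$
Here $\Phi:\mathbb R^d\to\mathbb R^{m_1\times m_2}$ is affine, $\circledast$ is circular convolution, and $\Lambda$ is a linear map into a finite-dimensional normed space. All of these may depend on $n$. The *size* is $m_1m_2$. The class contains vanilla SSMA before its MLP, and CP pooling [5] without its activations.

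We call $f$ **stable** if $\|f(X)-f(Y)\|\le W(X,Y)$ on $B^n$. Equivalently, moving one neighbor by $v$ within $B$ moves the output by at most $\|v\|/n$. This only fixes the scale: every nonconstant convolutional aggregator becomes stable after division by its Lipschitz constant.

Our impossibility results use only that $f$ is symmetric and *multi-affine*, meaning affine in each $x_i$. Our constructions use *channels*. For complex-valued affine functions $\ell_1,\dots,\ell_q$, the map
$$X\mapsto\Big(\prod_i\ell_j(x_i)\Big)_{j\le q}$$
is a convolutional aggregator of size $2q+1$. To see this, let $\Phi$ be the real signal with Fourier transform $(1,\ell_1,\dots,\ell_q,\bar\ell_q,\dots,\bar\ell_1)$.

**Stability of multiset representations.** Differentiable invariant maps are not bi-Lipschitz [3, 4, 6], while sorting-based maps can be [7]. Davidson and Dym [8] bound the Hölder exponents of smooth sums by shrinking multisets with equal moments. These obstructions concern pairs whose distance tends to zero for fixed $n$. Ours also concern pairs at constant distance, and they distinguish convolutions from sums. Hua, Rabusseau and Tang [5] show that sum pooling of linear features cannot compute a generic CP layer exactly. Theorem 4.1 says how well a function of the sum approximates its multi-affine part.

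**Related probabilistic estimates.** For scalar features, multi-affine functions are expectations over independent coin flips. Comparisons of the resulting laws through their means and higher moments are classical [9, 10, 11]. The closest dimension-free results we know are those of Han and Niles-Weed [12]. They compare permutation mixtures with product measures, with bounds depending on $\chi^2$ quantities of the underlying family. Our bounds hold on any norm ball, including its boundary, with no such parameter.

Lemma A.1 adapts the "blanket" and "clones" arguments from privacy amplification by shuffling [13, 14]. The estimates in Appendix A.4 use standard methods, namely Jackson smoothing and the Hobby–Rice construction [15]. See [16] for the one-dimensional moment estimate.

## 3 On the limited neighbor-mixing of stable convolutions

Write $D_i$ for the derivative with respect to $x_i$.

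**Definition 3.1.** The *mixing of order $k$* of $f$ at $X$ is
$$\mathsf{mix}_k(f,X)=\sup_{w_1,\dots,w_k\in B}\big\|D_1\cdots D_kf(X)[w_1,\dots,w_k]\big\|.$$

For $k=2$, the Euclidean norm and a scalar output, this is the mixing value of [4]. By symmetry, the bound below applies to any $k$ distinct neighbors.

Intuitively, a multi-affine function cannot tell a feature from a random feature with the same expectation. If every neighbor has norm at most $1-\delta$, we can therefore replace about $\delta n$ of them by random signs times $w$. By symmetry, a perturbation of one neighbor in direction $w$ is then hidden in fluctuations of size $\sqrt{\delta n}$.

**Proposition 3.2.** *Let $f$ be a stable convolutional aggregator, for any norm. If $2\le k\le n$, $0<\delta\le1$ and all $x_i\in(1-\delta)B$, then*
$$\mathsf{mix}_k(f,X)\le\frac1n\left(\frac{2(k-1)}{\delta n}\right)^{(k-1)/2}.$$
*For each such $k$, some stable single channel has $\mathsf{mix}_k(f,0)\ge\frac1n\big(\frac{k-1}{en}\big)^{(k-1)/2}$.*

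The proof is in Appendix A.1. No analogous bound holds for sums followed by a nonlinear readout. For $d=1$, the function $\lambda^{-1}\sin(\lambda\bar x)$ is 1-Lipschitz for $W$, and its mixing is unbounded as $\lambda$ grows. This is consistent with the bound for sums in [4], which depends on the weights.

## 4 What a stable convolution retains

### 4.1 Warm-up: scalar features as coin flips

Let $B=[-1,1]$ and let $f$ be stable. On $\{\pm1\}^n$, it is a $(1/n)$-Lipschitz function $h$ of the sum of the signs. Round each $x_i$ independently to a sign with expectation $x_i$, and let $S$ be the sum. Multi-affinity gives $f(X)=\mathbb E\,h(S)$.

Round $(\bar x,\dots,\bar x)$ independently in the same way, obtaining $S'$. The two sums have equal means and variances at most $n$, so
$$\|f(X)-f(\bar x,\dots,\bar x)\|\le\frac{\mathbb E|S-S'|}{n}\le\sqrt{2/n}.$$
This is the familiar argument for Bernstein polynomials. In higher dimensions, rounding to extreme points loses a factor that grows with $d$.

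### 4.2 Sharp generalization to multidimensional features

> "Can high-dimensional features prevent the collapse?"

They can slow it down, but only to a cube root.

**Theorem 4.1.** *For every norm on $\mathbb R^d$, every stable convolutional aggregator $f$ and every $X\in B^n$,*
$$\|f(X)-f(\bar x,\dots,\bar x)\|\le3\min\big\{\sqrt{d/n},\;n^{-1/3}\big\}.$$
*For the $\ell_1$ norm and all $n\ge2$, $d\ge1$, there are a stable $f$ and an $X\in B^n$ for which the left side is at least $\frac1{36}\min\{\sqrt{d/n},n^{-1/3}\}$. For the Euclidean norm, the left side is at most $4/\sqrt n$ in every dimension.*

In the $\ell_1$ example, $X$ and $(\bar x,\dots,\bar x)$ have the same mean. Hence no other function of the mean achieves a better rate.

For the upper bound, we move all neighbors toward their mean. Symmetry cancels the first-order change, leaving only pairwise mixing. The example uses one channel per coordinate, whose phase counts the neighbors at a vertex of $B$. Keeping each channel bounded on all of $B$ makes it slightly sensitive to every other coordinate. These sensitivities become significant at $n^{1/3}$ channels. Appendix A.2 contains both arguments.

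### 4.3 How well can a convolution separate distant multisets?

Use the $\ell_1$ norm. The best output gap that can be guaranteed at resolution $\varepsilon$ is
$$\omega_n(\varepsilon)=\sup_{f}\ \min\big\{\|f(X)-f(Y)\|:\ X,Y\in B^n,\ W(X,Y)\ge\varepsilon\big\},$$
where $f$ ranges over stable convolutional aggregators. Let $\varepsilon_k$ be the supremum of $W(\mu,\nu)$ over probability measures on $B$ that share $k$ moments. This sequence is nonincreasing.

**Theorem 4.2.** *For the $\ell_1$ norm, fix $d\ge1$, $k\ge1$ and $\varepsilon_{k+1}<\varepsilon<\varepsilon_k$. Then*
$$\omega_n(\varepsilon)=\Theta\big(n^{-k/2}\big)\qquad(n\to\infty),$$
*with constants depending on $d$ and $\varepsilon$. The rate is attained with size $4\binom{k+1+d}{d}+1$, independent of $n$. Moreover, for all $k\ge d$,*
$$\frac{d}{200k}\le\varepsilon_k\le\frac{72d}{k}.$$

The theorem covers every $0<\varepsilon<1/200$ outside the sequence $(\varepsilon_k)$, and gives $k=\Theta(d/\varepsilon)$ with absolute constants. When the dimension grows, no polynomial bound remains.

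**Theorem 4.3.** *Let $n\ge2^{16}$ and $d\ge\log_2n$, with any norm. There are $X,Y\in B^n$ with $W(X,Y)\ge1/400$ such that every stable convolutional aggregator satisfies*
$$\|f(X)-f(Y)\|\le2\,n^{-(\log_2n)/128}.$$

Both theorems are proved in Appendix A.5.

### 4.4 Practical considerations

**Normalization.** The implementation in [4] replaces the magnitude of each Fourier product by its $n$-th root. This breaks multi-affinity, and it is enough to escape Theorem 4.2.

**Proposition 4.4.** *For the $\ell_1$ norm, fix $d$ and $0<\varepsilon\le2$. There are an affine encoder, a linear compressor and a constant $c>0$, all independent of $n$, whose normalized convolution $g$ is 1-Lipschitz for $W$ on $B^n$ and satisfies*
$$W(X,Y)\ge\varepsilon\ \Longrightarrow\ \|g(X)-g(Y)\|\ge c.$$

The proof is in Appendix A.6. Its encoder differs from the one in [4].

**Nonlinear compressors.** An $L$-Lipschitz MLP applied after $f$ multiplies the upper bounds of Theorems 4.1–4.3 by at most $L$, whatever its width and depth.

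**Neighbor selection.** Our bounds are informative when many neighbors are convolved. They say little about the variants in [4] that first reduce a neighborhood to a few slots.

## 5 A synthetic task

The SumOfGram target of [4] equals $n^2\|\bar x\|_2^2$. It is a function of the mean, so success on it is compatible with Theorem 4.1. We analyze max pooling instead.

For a representation $f$ on $[-1,1]^n$ and a readout $\rho$, call $\operatorname{Lip}(f)\operatorname{Lip}(\rho)$ the *cost*, where $\operatorname{Lip}(f)$ refers to $W$. Moving a scale factor between $f$ and $\rho$ does not change the cost.

**Theorem 5.1.** *Require $|\rho(f(X))-\max_ix_i|\le1/8$ on $[-1,1]^n$. Over convolutional aggregators $f$ and arbitrary readouts $\rho$, the infimum cost is $n^{\Theta(\log n)}$ as $n\to\infty$. A sum of 16 ReLU features achieves cost at most $16n$.*

The proof is in Appendix A.7. Since $W\le W_p\le nW$, the superpolynomial separation holds for every Wasserstein exponent $p$. The role of $\log n$ moments in locating a largest root is known [17]. Proposition 3.2 turns it into a lower bound even when all coefficients of the polynomial are available.

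## 6 Conclusion and discussion

We determined how far an unnormalized, affinely encoded convolution can depart from mean pooling at a fixed Lipschitz constant, and how weakly it represents higher moments. The limits hold at every representation size. Normalization therefore has a representational role as well as a numerical one: it permits an output gap that does not decay with the degree.

Two questions remain. We do not know the sharp dimension-free collapse rate for every norm, or whether the exponent in Theorem 4.3 has the optimal order in high dimension.

## References

[1] M. Zaheer et al. Deep Sets. NeurIPS, 2017.

[2] N. Dym and S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2024.

[3] T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. arXiv:2306.06529.

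[4] M. Keren Taraday, A. David and C. Baskin. Sequential Signal Mixing Aggregation for Message Passing Graph Neural Networks. arXiv:2409.19414.

[5] C. Hua, G. Rabusseau and J. Tang. High-order pooling for graph neural networks with tensor decomposition. arXiv:2205.11691.

[6] J. Cahill, J. Iverson and D. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 2024.

[7] R. Balan, N. Haghani and M. Singh. Permutation invariant representations with applications to graph deep learning. Preprint, 2022.

[8] Y. Davidson and N. Dym. On the Hölder stability of multiset and graph neural networks. arXiv:2406.06984.

[9] W. Ehm. Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett.*, 1991.

[10] B. Roos. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. *Theory Probab. Appl.* 45.

[11] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probab. Theory Related Fields*, 2015.

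[12] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341. See also their follow-up, arXiv:2607.23836.

[13] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[14] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones. FOCS, 2021.

[15] C. Hobby and J. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.*, 1965.

[16] W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.

[17] N. Anari, S. Oveis Gharan, A. Saberi and N. Srivastava. Approximating the largest root and applications to interlacing families. SODA, 2018.

## A Proofs

We write $\mathrm i$ for the imaginary unit and $E_r$ for the $r$-th elementary symmetric polynomial.

### A.1 Proof of Proposition 3.2

**Lemma A.1.** *Let $g$ be symmetric and multi-affine in $N$ arguments, with $\|g\|\le M$ on $B^N$. Let $(\xi,\sigma)\in B\times\mathbb R$ be a finitely valued random pair with*
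$$\mathbb E\xi=c,\qquad\mathbb E\sigma=0,\qquad\mathbb E[\sigma\xi]=w.$$
*If $0<\delta\le1$ and $x_2,\dots,x_N\in\delta c+(1-\delta)B$, then*
$$\|D_1g(x)[w]\|\le M\sqrt{\frac{\mathbb E\sigma^2}{\delta N}}.$$

*Proof.* Write $x_i=\delta c+(1-\delta)y_i$ with $y_i\in B$. Let $S$ contain the index 1, and each other index independently with probability $\delta$. The derivative $D_1g[w]$ does not depend on the first argument. By multi-affinity, its value at $x$ is the expectation of its value at the point with entries $c$ on $S$ and $y_i$ off $S$.

Fix $S$ and draw independent copies $(\xi_i,\sigma_i)$ for $i\in S$. Let $G$ be the value of $g$ with entries $\xi_i$ on $S$ and $y_i$ off $S$. The derivative corresponding to $S$ equals $\mathbb E[\sigma_1G]$. By symmetry, this is
$$\mathbb E\Big[G\cdot\frac1{|S|}\sum_{i\in S}\sigma_i\Big],$$
whose norm is at most $M\sqrt{\mathbb E\sigma^2/|S|}$. Average over $S$, using Jensen's inequality and
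$$\mathbb E\frac1{|S|}=\frac{1-(1-\delta)^N}{\delta N}.\qquad\square$$

**Upper bound.** Put $b=k-1$ and fix $w_1,\dots,w_k\in B$. Partition $\{2,\dots,n\}$ into groups $G_2,\dots,G_k$ with $l\in G_l$ and
$$|G_l|\ge\lfloor(n-1)/b\rfloor\ge n/(2b).$$
Let $g_l$ be $D_1\cdots D_lf[w_1,\dots,w_l]$ with the arguments in $G_2,\dots,G_l$ frozen at their values in $X$. It is symmetric and multi-affine in the arguments of the later groups. Let $M_l$ be the supremum of its norm when those arguments range over $B$.

Since $g_1=f(w_1,\cdot)-f(0,\cdot)$, stability gives $M_1\le1/n$. Apply Lemma A.1 to $g_{l-1}$ in the arguments of $G_l$, with the later groups fixed anywhere in $B$. Take $\sigma$ to be a uniform sign and $\xi=\sigma w_l$, so that $c=0$. This gives
$$M_l\le M_{l-1}\sqrt{2b/(\delta n)},$$
and $b$ applications prove the bound.

**Example.** Choose a linear functional $u$ of norm one and $\theta\in(0,\pi/2)$ with $\sin^2\theta=b/n$. Set
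$$f(X)=\frac1{n\sin\theta}\prod_i\big(\cos\theta+\mathrm i\,u(x_i)\sin\theta\big).$$
Each factor has modulus at most one on $B$, so $f$ is stable. Its mixing at zero is $\frac1n\sin^b\theta\cos^{n-k}\theta$. Finally,
$$\cos^{n-k}\theta\ge(1-b/n)^{(n-b)/2}\ge e^{-b/2}.\qquad\square$$

### A.2 Proof of Theorem 4.1

**Moving toward the mean.** We use the computation behind Schur's criterion for Schur convexity. Let $X_t$ have entries $tx_i+(1-t)\bar x$, and put $w_{ij}=x_i-x_j$. Since $x_i-\bar x=\frac1n\sum_jw_{ij}$,
$$\frac d{dt}f(X_t)=\frac1n\sum_{i<j}(D_if-D_jf)(X_t)[w_{ij}].$$
As a function of its $i$-th and $j$-th arguments $u,v$, the map $f$ has the form $C+L(u)+L(v)+H(u,v)$, with $L$ linear and $H$ symmetric bilinear. Thus $(D_if-D_jf)[w]=H(w,v-u)$, and
$$\frac d{dt}f(X_t)=-\frac tn\sum_{i<j}D_iD_jf(X_t)[w_{ij},w_{ij}].\tag{1}$$

**The cube-root bound.** Suppose first that all $x_i\in(1-\delta)B$. The entries of $X_t$ stay in this ball, and $\|w_{ij}\|\le2$. By Proposition 3.2, (1) has norm at most $2t\sqrt{2/(\delta n)}$, which integrates to $\sqrt{2/(\delta n)}$.

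For general $X$, shrink both $X$ and $(\bar x,\dots,\bar x)$ by the factor $1-\delta$. Each value of $f$ changes by at most $\delta$, so
$$\|f(X)-f(\bar x,\dots,\bar x)\|\le2\delta+\sqrt{2/(\delta n)}.$$
Taking $\delta=\frac12n^{-1/3}$ gives $3n^{-1/3}$.

**The square-root bound.** Let $\xi=x_I$ for a uniform index $I$. Let $\Sigma$ be its covariance matrix, with pseudoinverse $\Sigma^+$. Each $w_{ij}$ lies in the range of $\Sigma$. Hence $\sigma=w_{ij}^\top\Sigma^+(\xi-\bar x)$ satisfies
$$\mathbb E\sigma=0,\qquad\mathbb E[\sigma\xi]=w_{ij},\qquad\mathbb E\sigma^2=w_{ij}^\top\Sigma^+w_{ij}.$$
For $t<1$, apply Lemma A.1 to $D_if[w_{ij}]$ with $M=2/n$, $N=n-1$, $c=\bar x$ and $\delta=1-t$. We obtain
$$\|D_iD_jf(X_t)[w_{ij},w_{ij}]\|\le\frac2n\sqrt{\frac{w_{ij}^\top\Sigma^+w_{ij}}{(1-t)(n-1)}}.$$
Since $\sum_{i<j}w_{ij}w_{ij}^\top=n^2\Sigma$, the numerators under the root sum to at most $n^2d$. By Cauchy–Schwarz, (1) has norm at most $t\sqrt{2d/(n(1-t))}$. As $\int_0^1t(1-t)^{-1/2}dt=4/3$, the total change is at most $2\sqrt{d/n}$.

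**The Euclidean norm.** Put $a=1-\|\bar x\|$. Then
$$\sum_{i<j}\|w_{ij}\|^2\le n^2(1-\|\bar x\|^2)\le2n^2a,$$
so we may assume $a>0$. Proposition 3.2 applies at $X_t$ with $\delta=(1-t)a$. It bounds the norm of (1) by $2t\sqrt{2a/(n(1-t))}$, which integrates to at most $4/\sqrt n$.

**The example for $\ell_1$.** Let $q=\min\{d,\lfloor n^{1/3}\rfloor\}$ and $\theta=\sqrt{q/n}$, so that $q\theta\le1$. Write $x^{(j)}$ for coordinates and $e_j$ for basis vectors. For $j\le q$, define
$$\ell_j(x)=\cos\theta+\mathrm i\,x^{(j)}\sin\theta+(1-\cos\theta)\sum_{l\ne j}x^{(l)}.$$
Its values at the vertices of $B$ are
$$\ell_j(\pm e_j)=e^{\pm\mathrm i\theta},\qquad\ell_j(e_l)=1,\qquad\ell_j(-e_l)=2\cos\theta-1\quad(l\ne j).$$
Therefore $|\ell_j|\le1$ on $B$. Also,
$$\sum_{j\le q}|\ell_j(x)-\ell_j(y)|\le\big(\theta+q\theta^2/2\big)\|x-y\|_1\le\tfrac32\theta\|x-y\|_1.$$
It follows that
$$f(X)=\frac2{3n\theta}\Big(\prod_i\ell_j(x_i)\Big)_{j\le q}$$
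is stable when $\mathbb C^q$ is normed by the sum of moduli. We now choose $X$ so that every product has modulus one, while $|\ell_j(\bar x)|^n\le e^{-1/16}$.

If $q\ge2$, then $n\ge q^3\ge8$. Distribute the neighbors as evenly as possible among $e_1,\dots,e_q$. The fraction $p_j$ at $e_j$ lies in $[1/(2q),5/8]$. Using $1-\cos\theta\ge\theta^2/3$,
$$|\ell_j(\bar x)|^2=1-2p_j(1-p_j)(1-\cos\theta)\le1-\frac1{8n}.$$

If $q=1$, distribute them as evenly as possible between $\pm e_1$. Then $\bar x=se_1$ with $|s|\le1/3$. Using $\sin^2\theta\ge\theta^2/2$,
$$|\ell_1(\bar x)|^2=1-(1-s^2)\sin^2\theta\le1-\frac4{9n}.$$

In both cases,
$$\|f(X)-f(\bar x,\dots,\bar x)\|\ge\frac{2q}{3n\theta}\big(1-e^{-1/16}\big)\ge\frac1{25}\sqrt{q/n}.$$
The claim follows from $q\ge\frac12\min\{d,n^{1/3}\}$ and $25\sqrt2<36$. $\square$

### A.3 Multisets with equal moments

**Lemma A.2.** *Let $A,A'$ be multisets of size $s$ in $(1-\delta)B$ that share $k\ge1$ moments, and let $n\ge8s^2/\delta$. Form $X$ from $\lfloor n/s\rfloor$ copies of $A$, padded with zeros to size $n$. Form $Y$ from $A'$ in the same way. Then*
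$$W(X,Y)=\frac sn\Big\lfloor\frac ns\Big\rfloor W(A,A'),$$
*and every stable convolutional aggregator satisfies*
$$\|f(X)-f(Y)\|\le2\left(\frac{2s^2}{\delta n}\right)^{k/2}.$$

*Proof.* The distance formula follows from the dual expression for $W$.

Replace the copies of $A$ by $A'$ one at a time. At a given step, let $Z$ denote the other $n-s$ neighbors. Put $H_j=D_1\cdots D_jf(0,\dots,0,Z)$, a symmetric $j$-linear map. Multi-affinity gives the exact expansion
$$f(A,Z)=\sum_{j=0}^s\ \sum_{i_1<\dots<i_j}H_j[a_{i_1},\dots,a_{i_j}].$$
The $j$-th inner sum depends only on the symmetrization of $\sum a_{i_1}\otimes\cdots\otimes a_{i_j}$. That symmetric tensor is determined by the polynomial
$$v\mapsto E_j(\langle v,a_1\rangle,\dots,\langle v,a_s\rangle).$$
By Newton's identities, this polynomial is the same for $A$ and $A'$ when $j\le k$.

Bound the remaining terms by Proposition 3.2 and sum over the at most $n/s$ steps. With $b=j-1$ and $\beta=\sqrt{2s^2/(\delta n)}\le1/2$,
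$$\|f(X)-f(Y)\|\le\frac2s\sum_{b\ge k}\binom s{b+1}\Big(\frac{2b}{\delta n}\Big)^{b/2}\le2\sum_{b\ge k}\frac{b^{b/2}}{(b+1)!}\,\beta^b\le2\beta^k.$$
The last step uses $b^{b/2}\le b!$ and $b+1\ge2$. $\square$

### A.4 How far apart can such multisets be?

**Lemma A.3.** *For any norm on $\mathbb R^d$ and any $k\ge d$, there are multisets $A,A'\subset\frac12B$ of size $s=4\binom{k+d}d$ that share $k$ moments and satisfy $W(A,A')\ge d/(200k)$.*

*Proof.* Put $R=\binom{k+d}d\le(2ek/d)^d$ and $\eta=d/(32ek)$. By comparing volumes, a maximal $\eta$-separated subset of $\frac12B$ has at least $(2\eta)^{-d}\ge8R=2s$ points. Label $2s$ of them $z_i^\pm$, and define
$$\gamma_i(t)=\tfrac{1+t}2z_i^++\tfrac{1-t}2z_i^-,\qquad t\in[-1,1].$$

For $u$ in the Euclidean sphere $S^R\subset\mathbb R^{R+1}$, cut $[0,s]$ into consecutive intervals of lengths $su_0^2,\dots,su_R^2$. Give the $j$-th interval the sign of $u_j$. Let $t_i(u)$ be the integral of this sign function over $[i-1,i]$. Each $t_i$ is continuous and odd. There are at most $R$ cuts, so $t_i(u)=\pm1$ for all but at most $R$ indices. Call the indices with $t_i(u)=\pm1$ *pure*.

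For each of the $R$ monomials $p$ of degree at most $k$, consider
$$\sum_{i\le s}\big[p(\gamma_i(t_i(u)))-p(\gamma_i(-t_i(u)))\big].$$
These sums form a continuous odd map $S^R\to\mathbb R^R$, which has a zero by the Borsuk–Ulam theorem. At a zero, $A=(\gamma_i(t_i))_i$ and $A'=(\gamma_i(-t_i))_i$ share $k$ moments.

Every pure point of $A$ is at distance at least $\eta$ from every pure point of $A'$. Any matching contains at least $s-2R=s/2$ pairs of pure points. Thus $W(A,A')\ge\eta/2\ge d/(200k)$. $\square$

**Lemma A.4.** *For the $\ell_1$ norm and $k\ge1$, we have $\varepsilon_k\le72d/k$.*

*Proof.* Let $\mu,\nu$ share $k$ moments, and let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Clip $\varphi(x)$ between $\pm(2-\|x\|_1)_+$. It remains 1-Lipschitz and is unchanged on $B$. It is now bounded by one and supported in $2B$, so $|\hat\varphi|\le\operatorname{vol}(2B)=4^d/d!$.

Put $T=(k+1)/8$. Let $U$ have independent coordinates with density $\frac3{2\pi}(\sin u/u)^4$. Each coordinate has second moment $3/4$ and characteristic function supported in $[-4,4]$. Therefore $\varphi_T(x)=\mathbb E\varphi(x+4U/T)$ is uniformly within $4d/T$ of $\varphi$, and its Fourier transform is supported in $[-T,T]^d$.

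For $v$ in this cube and $x\in B$, we have $|\langle v,x\rangle|\le T$. Taylor's theorem and the equal moments give
$$|\hat\mu(v)-\hat\nu(v)|\le\frac{2T^{k+1}}{(k+1)!}\le2(e/8)^{k+1}\le2e^{-8T}.$$
By Fourier inversion,
$$\Big|\int\varphi_T\,d(\mu-\nu)\Big|\le\frac{(4T/\pi)^d}{d!}\cdot2e^{-8T}\le2e^{-6T}.$$
Hence $W(\mu,\nu)\le8d/T+2e^{-6T}\le9d/T\le72d/k$. $\square$

### A.5 Proofs of Theorems 4.2 and 4.3

Lemmas A.3 and A.4 give the bounds on $\varepsilon_k$.

**Upper bound on $\omega_n$.** Since $\varepsilon<\varepsilon_k$, some $\mu,\nu$ share $k$ moments and have $W(\mu,\nu)>\varepsilon$. We first replace them by multisets.

Approximate them weakly by finitely supported probability measures $\mu',\nu'$ with rational weights and rational atoms in the interior of $B$. Fix a set of rational interior points on which interpolation by polynomials of degree at most $k$ is uniquely solvable. On this set there is a unique signed measure $\tau$ with the same moments of orders $0,\dots,k$ as $\mu'-\nu'$. Its weights are rational, and they tend to zero as the approximations improve.

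The positive measures $\mu'+\tau_-$ and $\nu'+\tau_+$ have equal masses and share $k$ moments. Normalize them and clear denominators. For sufficiently good approximations, this gives multisets $A,A'\subset(1-\delta)B$ of a common size $s$, with $\delta>0$ and $W(A,A')>\varepsilon$. These do not depend on $n$. For large $n$, Lemma A.2 gives $\omega_n(\varepsilon)=O(n^{-k/2})$.

**Lower bound on $\omega_n$.** Choose a set $\mathcal A\subset[-\frac12,\frac12]^d$ of $\binom{k+1+d}d$ points that determines polynomials of degree at most $k+1$. For $a\in\mathcal A$ and $h\in\{n^{-1},n^{-1/2}\}$, put
$$P_{a,h}(X)=\prod_i\big(1+\mathrm ih\langle a,x_i\rangle\big),\qquad f(X)=\Big(\frac{P_{a,h}(X)}{nh}\Big)_{a,h}.$$
Give the output the maximum norm. Every partial product has modulus between 1 and 2, so moving one neighbor by $v$ changes $P_{a,h}$ by at most $h\|v\|_1$. Thus $f$ is stable, and it has the stated size.

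Suppose its gap is not $\Omega(n^{-k/2})$. Then along a sequence $n\to\infty$ there are $X,Y$ with $W(X,Y)\ge\varepsilon$ and $\|f(X)-f(Y)\|=o(n^{-k/2})$. Define
$$\Delta_r(a)=\frac1n\sum_i\big(\langle a,x_i\rangle^r-\langle a,y_i\rangle^r\big),\qquad L_{a,h}=-n\sum_{r\ge1}\frac{(-\mathrm ih)^r}r\,\Delta_r(a).$$
On $\mathcal A$ we have $|\Delta_r|\le2^{1-r}$, so
$$|L_{a,h}-\mathrm i\,nh\,\Delta_1(a)|\le nh^2/2.\tag{2}$$
Moreover, $e^{L_{a,h}}=P_{a,h}(X)/P_{a,h}(Y)=1+o(hn^{1-k/2})$. Since $hn^{1-k/2}\le1$, this yields
$$\operatorname{dist}(L_{a,h},\,2\pi\mathrm i\mathbb Z)=o(hn^{1-k/2}).\tag{3}$$

First take $h=n^{-1}$. By (2), $|L_{a,h}|<2$, so the nearest multiple in (3) is zero. Equations (2) and (3) then give $\Delta_1(a)=o(n^{-1/2})$.

Now take $h=n^{-1/2}$. By (2), $|L_{a,h}|\le\frac12+o(1)$, so (3) gives $L_{a,h}=o(n^{(1-k)/2})$. The terms with $r\ge k+2$ contribute $O(n^{-k/2})$. Consequently,
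$$\sum_{r=1}^{k+1}\frac{(-\mathrm i)^r}r\,n^{1-r/2}\Delta_r(a)=o\big(n^{(1-k)/2}\big)\qquad(a\in\mathcal A).$$
The left side is a polynomial in $a$ of degree at most $k+1$, so its coefficients obey the same estimate. Since $\Delta_r$ is homogeneous of degree $r$, its coefficients are $o(n^{(r-k-1)/2})=o(1)$ for every $r\le k+1$.

Pass to a subsequence on which both empirical measures converge weakly. The limits share $k+1$ moments and are at distance at least $\varepsilon>\varepsilon_{k+1}$, a contradiction. This proves Theorem 4.2. $\square$

**Proof of Theorem 4.3.** Put $k=\lfloor\frac18\log_2n\rfloor-1$. Then $1\le k\le d$ and $k\ge\frac1{32}\log_2n$. Apply Lemma A.3 in a $k$-dimensional subspace. It gives $W(A,A')\ge1/200$ and $s=4\binom{2k}k\le2\cdot4^k$, so
$$4s^2\le16^{k+1}\le\sqrt n.$$
Lemma A.2 applies with $\delta=1/2$. It gives $W(X,Y)\ge1/400$ and $\|f(X)-f(Y)\|\le2n^{-k/4}$. $\square$

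### A.6 Proof of Proposition 4.4

For $a\in[-1,1]^d$, the affine function $2+\langle a,x\rangle$ takes values in $[1,3]$ on $B$. Its phase is zero, so its normalized channel at the empirical measure $\mu$ equals
$$G_a(\mu)=\exp\int\log(2+\langle a,x\rangle)\,d\mu(x).$$
This formula defines a 3-Lipschitz function of all probability measures on $B$. If $G_a(\mu)=G_a(\nu)$ for every $a$, expanding the logarithm shows that all moments agree. Hence $\mu=\nu$.

The open sets $\{(\mu,\nu):G_a(\mu)\ne G_a(\nu)\}$ therefore cover the compact set $\{W(\mu,\nu)\ge\varepsilon\}$. Choose a finite subcover, indexed by $\mathcal A$. Let $g=(G_a/3)_{a\in\mathcal A}$, with the maximum norm. Its gap is continuous and positive on that compact set, so it has a positive minimum $c$. None of these choices involves $n$. $\square$

### A.7 Proof of Theorem 5.1

**Lower bound.** Let $n\ge2^{16}$ and $k=\lfloor\frac1{16}\log_2n\rfloor$. For polynomials $p$ of degree at most $k$, Newton's forward difference formula gives
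$$p(2k)=\sum_{r=0}^k\binom{2k}r\sum_{j=0}^r(-1)^{r-j}\binom rjp(j)=\sum_{j=0}^kc_j\,p(j).$$
The $c_j$ are integers, with $\sum_j c_j=1$ and $\sum_j|c_j|\le8^k$.

Let $A'$ contain $c_j$ copies of $j$ whenever $c_j>0$. Let $A$ contain $2k$, together with $|c_j|$ copies of $j$ whenever $c_j<0$. These multisets have a common size $s\le8^k$ and share $k$ moments. Rescale them by $j\mapsto(j-k)/(2k)$. Both now lie in $[-\frac12,\frac12]$, with $\max A=\frac12$ and $\max A'\le0$.

Since $4s^2\le256^k\le\sqrt n$, Lemma A.2 gives $X,Y$ whose maxima differ by at least $1/2$, with
$$\|f(X)-f(Y)\|\le2n^{-k/4}\operatorname{Lip}(f).$$
The two readouts must differ by at least $1/4$. The cost is therefore at least
$$\tfrac18n^{k/4}\ge\tfrac18n^{(\log_2n)/128}.$$

**Upper bound for convolutions.** Put $y_i=(1+x_i)/2$ and $k=\lceil20\ln n\rceil$. Let $f=(E_1(y),\dots,E_k(y))$, with the maximum norm. Its entries are coefficients of $\prod_i(1+ty_i)$, so it is a convolutional aggregator, and $\operatorname{Lip}(f)\le n^k$.

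Expanding the logarithmic derivative of this product gives
$$p_k:=\sum_iy_i^k=\sum_{l\ge1}\ \sum_{\substack{r_1+\dots+r_l=k\\ r_j\ge1}}(-1)^{k-l}\,r_1E_{r_1}\cdots E_{r_l}.$$
On the box $|E_r|\le n^r$, which contains the image of $f$, this polynomial is $2^kk^2n^k$-Lipschitz. Let the readout clip its input to the box, evaluate $p_k$, and return
$$2\max\{p_k,16^{-k}\}^{1/k}-1.$$
The last step is $(2\cdot16^k)$-Lipschitz, so the cost is $n^{O(\log n)}$. The error is at most $1/8$, because
$$\max_iy_i\le p_k^{1/k}\le e^{1/20}\max_iy_i\le\max_iy_i+\tfrac1{16}.$$

**Upper bound for sums.** For $j=0,\dots,16$, put $\tau_j=-1+j/8$. Define
$$u_j=\frac1n\sum_i(x_i-\tau_j)_+\quad(j\le15),\qquad\rho(u)=-1+\sum_{j=0}^{15}\min\{nu_j,\tfrac18\}.$$
In the maximum norm, $u$ is 1-Lipschitz and $\rho$ is $16n$-Lipschitz. Suppose $\max_ix_i\in[\tau_j,\tau_{j+1}]$. Then the terms of $\rho$ with index below $j$ equal $1/8$, and those with index above $j$ vanish. Hence $\rho(u)\in[\tau_j,\tau_{j+1}]$, and the error is at most $1/8$. $\square$
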